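# Optimal linear arrangements of planar graphs in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that Minimum Linear Arrangement can be solved exactly in time $2^{O(n^{2/3}\log^3 n)}$ on unweighted planar graphs with $n$ vertices, and more generally on graphs excluding a fixed minor, whatever their degrees. The exponent $2/3$ cannot be lowered, even for outerplanar graphs, unless 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\varepsilon})}$ for some $\varepsilon>0$. For graphs that exclude a fixed minor and have maximum degree $\Delta$, we also give a randomized exact algorithm running in time $2^{O(\sqrt{\Delta n})}$. The main tool is a bound, valid for all graphs, on how often the two sides of a separator must alternate in an optimal arrangement.

**Keywords** Linear arrangement problem · Exact algorithms · Planar graphs · Graph minors · Star inequalities

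**Mathematics Subject Classification** 90C27 · 68Q25 · 05C78

## 1 Introduction

Given an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, Minimum Linear Arrangement (MinLA) asks for a bijection $\psi:V\to\{1,\dots,n\}$, called an *arrangement*, of minimum *cost* $\sum_{\{u,v\}\in E}|\psi(u)-\psi(v)|$. The problem is NP-hard [11].

Caprara, Oswald, Reinelt, Schwarz and Traversi [5] solved most of the benchmark instances with up to 100 vertices by branch-and-cut on betweenness variables. These instances are structured sparse graphs. Yet, as they point out, the best exact method previously available for such graphs was the $O(2^nm)$ dynamic program [16], which ignores the structure altogether. Does structure provably help, and by how much? Small separators alone do not answer this question. The two sides of a separator share no edge, but they compete for the same positions, and there are exponentially many ways to divide the positions between them.

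In this paper we determine the exponent for planar graphs, and for every excluded clique minor $K_h$ with $h\ge4$, subject to a hypothesis on 3-SAT.

- For every fixed $h$, MinLA on $K_h$-minor-free graphs can be solved deterministically in time $2^{O(n^{2/3}\log^3n)}$ (Theorem 1).
- If in addition the maximum degree is $\Delta$, an optimal arrangement can be found with probability at least $1/2$ in time $2^{O(\sqrt{\Delta n})}$ (Theorem 2).
- 3-SAT with $M$ clauses reduces to MinLA on outerplanar graphs with $O(M^{3/2})$ vertices (Theorem 3). Hence the exponent $2/3$ is optimal unless 3-SAT can be solved in time $2^{O(M^{1-\varepsilon})}$ for some $\varepsilon>0$.

Thus the square-root behaviour familiar from other planar problems holds for MinLA when the degrees are bounded. Under this hypothesis, it fails as soon as one vertex may have large degree. The exponent $2/3$ has the same origin in the algorithm and in the reduction: a convex lattice polygon in an $n\times n$ box can have order $n^{2/3}$ sides, and no more [14].

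Section 2 reviews earlier methods and sets up our dynamic program. Section 3 studies the structure of optimal arrangements, and Sect. 4 derives the algorithms and the lower bound.

Throughout, graphs are simple and unweighted. Components can be arranged separately, so we take $G$ connected with $n\ge2$. We write $e(X,Y)$ for the number of edges between $X$ and $Y$, and set
$$\kappa(X):=e(X,V\setminus X),\qquad \omega(S):=\sum_{v\in S}\sqrt{\deg v}.$$
For an arrangement $\psi$, we let $v_t:=\psi^{-1}(t)$, $P_t:=\{v_1,\dots,v_t\}$ and $c(t):=\kappa(P_t)$, so that the cost is $\sum_t c(t)$. Logarithms are to base 2. Hidden constants may depend on $h$. We use that $K_h$-minor-free graphs have $O(n)$ edges [18].

## 2 Exact approaches

### 2.1 Previous approaches

The relaxations of [4, 5] give strong bounds in practice, but no subexponential bound is known for the resulting enumeration. Dynamic programming over the prefixes $P_t$ takes time $2^nn^{O(1)}$ [3, 16]. MinLA is polynomial on trees [20], and fixed-parameter tractable in the vertex cover number [17]. Tan [23] recently obtained $2^{o(n)}$ algorithms for Bandwidth, Pathwidth and Interval Completion, but not for MinLA. We know of no published algorithm for MinLA on planar graphs with running time $2^{O(n^{1-\varepsilon})}$.

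Several of our ingredients have precedents. Merging two chains by slopes goes back to Smith [22] and Sidney [21], and was brought to linear arrangement by Adolphson and Hu [1]. Proposition 5 is a form of Sidney's decomposition theorem for submodular functions; see [9]. Giannopoulou et al. [12] bound the number of alternations across a cut in orderings of optimal cutwidth, in terms of the size of the cut and of the cutwidth. Both quantities can be linear in $n$ for planar graphs. Fomin and Pilipczuk [10] obtain subexponential algorithms on semi-complete digraphs by restricting the prefixes to small cuts.

### 2.2 Sets of positions

Instead of filling the positions from left to right, we place the vertices in a fixed auxiliary order and remember which positions are taken. Fix a *numbering* of the vertices by $1,\dots,n$. Let $X_j:=\{1,\dots,j\}$, and let $\partial_j$ be the set of vertices of $X_j$ with a neighbour outside $X_j$. A *run* of a set $X$ in an arrangement is a maximal interval of positions occupied by vertices of $X$.

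**Observation 1** *Given a numbering and an integer $R\ge\max_j|\partial_j|$, a cheapest arrangement among those in which every $X_j$ has at most $R$ runs can be found in time $n^{O(R)}$.*

*Proof* A state of stage $j$ consists of the set of positions of $X_j$, which is a union of at most $R$ intervals, and the position of each vertex of $\partial_j$. There are $n^{O(R)}$ states. A transition gives vertex $j+1$ a free position and pays for its edges to $X_j$, all of which end in $\partial_j$. Since $\partial_{j+1}\subseteq\partial_j\cup\{j+1\}$, this determines the next state. A shortest path through the stages gives the arrangement. □

### 2.3 Separators with costs

We need a numbering in which every $\partial_j$ is cheap. The proof below is that of Alon, Seymour and Thomas [2], adapted to vertex costs. See [6] for planar graphs and [15] for a similar adaptation. Write $\gamma(S):=\sum_{v\in S}\gamma(v)$ and $\|\gamma\|^2:=\sum_v\gamma(v)^2$.

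**Proposition 1** *Given a $K_h$-minor-free graph, not necessarily connected, with positive integer vertex costs $\gamma$, one can find in polynomial time a numbering with $\gamma(\partial_j)\le4h^2\|\gamma\|$ for all $j$.*

*Proof* Call a set $U$ *big* if $\sum_{v\in U}\gamma(v)^2>\|\gamma\|^2/2$. We first find a set $S$ with $\gamma(S)\le h^2\|\gamma\|$ whose removal leaves no big component.

We maintain disjoint, connected, pairwise adjacent sets $B_1,\dots,B_k$, so that $k<h$, and a set $S\subseteq\bigcup B_i$ with $\gamma(S\cap B_i)\le h\|\gamma\|$. The big component $U$ of $G\setminus S$, if any, is disjoint from all $B_i$. Initially $k=0$. While $U$ exists, discard each $B_i$ not adjacent to $U$, together with $S\cap B_i$. Let $A_i$ be the set of neighbours of $B_i$ in $U$. Let $D_i(v)$ be the least cost of a path in $G[U]$ from $A_i$ to $v$, counting both ends.

Suppose some $v\in U$ has $D_i(v)\le\|\gamma\|$ for all $i$. Then $v$ and the corresponding paths form a new set $B_{k+1}$, which we add to $S$. The big component shrinks or disappears.

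Otherwise, for each $i$ choose $\rho_i\in(0,\|\gamma\|]$ such that
$$Z_i:=\{v\in U: D_i(v)-\gamma(v)<\rho_i\le D_i(v)\}$$
has cost at most $\|\gamma\|$. A uniformly random $\rho_i$ achieves this on average. Let $Z:=\bigcup Z_i$. If $G[U\setminus Z]$ has no big component, output $S\cup Z$. If it has one, say $U'$, then some $v\in U'$ has $D_i(v)>\|\gamma\|$ for some $i$. Every path in $G[U]$ from $A_i$ to $v$ meets $Z_i$, so $U'\cap A_i=\emptyset$.

Let $B_i'$ be the component containing $B_i$ after deleting $U'$ and the other sets $B_j$. Replace $B_i$ by $B_i'$, and $S\cap B_i$ by $Z\cap B_i'$. An edge from $U\setminus B_i'$ to $B_i'$ must start in $U'$, and hence ends in $Z$. So all neighbours of $U\setminus B_i'$ lie in the new $S$, and the new big component is contained in $U\setminus B_i'$. It is smaller than $U$ because $A_i\subseteq B_i'$. The procedure therefore terminates.

Now number $S$ first, and then the components of $G\setminus S$ one after another, recursively. Every vertex of $\partial_j$ lies in the separator of a recursive call whose vertex set contains $j$. These calls are nested, and the squared norm at least halves from each to the next. Hence $\gamma(\partial_j)\le h^2\|\gamma\|\sum_{i\ge0}2^{-i/2}\le4h^2\|\gamma\|$. □

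## 3 The structure of optimal arrangements

### 3.1 Shuffles

In Sects. 3.1 and 3.2, $G$ is an arbitrary connected graph with a numbering. Among its optimal arrangements, let $\psi$ have the fewest *inversions*, that is, pairs $u<v$ with $\psi(u)>\psi(v)$. Fix one of the sets $X=X_1,\dots,X_{n-1}$ and let $Y:=V\setminus X$.

Let $b(v)$ be the number of neighbours of $v$ placed after $v$ by $\psi$, minus the number placed before it. Let $f(i)$ be the sum of $b$ over the first $i$ vertices of $X$ in $\psi$, and define $g(j)$ in the same way for $Y$. We draw $\psi$ as a lattice path from $(0,0)$ to $(|X|,|Y|)$. It takes a horizontal step for each vertex of $X$ and a vertical step for each vertex of $Y$.

A *window* $W$ is an interval of positions, identified with its vertices. Its part of the path joins opposite corners of a rectangle $I_W\times J_W$. A *shuffle* of $W$ is an arrangement obtained by replacing this part by any monotone path in the rectangle with the same ends. Let $f_W$ and $g_W$ be the lower convex envelopes of $f$ on $I_W$ and of $g$ on $J_W$. The *excess* of $W$ is
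$$\Phi(W):=\sum_{\text{vertical steps}}(f-f_W)(i)+\sum_{\text{horizontal steps}}(g-g_W)(j),$$
where the sums range over the steps of $\psi$ in $W$, and $i$ or $j$ is the column or row of the step. All terms are nonnegative. Let $e(W):=e(X\cap W,Y\cap W)$.

A *corner* is a point of the path entered by a vertical step and left by a horizontal one. The number of runs of $X$ is at most one more than the number of corners. A corner $(i,j)$ is *exposed in $W$ with slope $\theta$* if
$$i\text{ minimizes }f(i')-\theta i'\text{ over }i'\in I_W,\qquad j\text{ minimizes }g(j')-\theta j'\text{ over }j'\in J_W. \tag{1}$$

**Proposition 2** *Every window satisfies $\Phi(W)\le2e(W)|W|$. If $e(W)=0$, then every corner whose two steps belong to $W$ is exposed in $W$ with some irrational slope.*

*Proof* For a shuffle $\varphi$ of $W$, put $\Lambda(\varphi):=-\sum_vb(v)\varphi(v)$. This is the sum of the edge lengths, where an edge counts negatively if its ends are not in the same order as in $\psi$. Only the $e(W)$ edges between $X\cap W$ and $Y\cap W$ can change order. So $\Lambda(\psi)$ is the cost of $\psi$, and the cost of $\varphi$ is at most $\Lambda(\varphi)+2e(W)|W|$. By optimality,
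$$\Lambda(\psi)-\Lambda(\varphi)\le2e(W)|W|. \tag{2}$$

Up to an additive constant, $\Lambda(\varphi)$ is the sum over all pairs $(x,y)\in X\times Y$ of the value of $b$ at the earlier vertex. Hence it is a constant plus
$$A(\varphi):=\sum_{\text{vertical steps}}f(i)+\sum_{\text{horizontal steps}}g(j),$$
summed over the steps of $\varphi$ in $W$. Define $\hat A\le A$ in the same way from $f_W$ and $g_W$.

Give each vertex $v\in W$ the slope $\sigma(v)$ of the corresponding unit piece of its envelope. Up to a constant, $\hat A(\varphi)$ is the sum over the pairs $(x,y)$ in $W$ of the slope of the earlier vertex. So the minimizers of $\hat A$ are exactly the shuffles sorted by nondecreasing slope. Let $\varphi^*$ be the sorted shuffle in which $X$ precedes $Y$ in case of ties. It interrupts each of the two sequences only at an end or a breakpoint of its envelope, where the envelope and the function agree. Thus $A(\varphi^*)=\hat A(\varphi^*)\le\hat A(\psi)$, and (2) gives
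$$\Phi(W)=A(\psi)-\hat A(\psi)\le A(\psi)-A(\varphi^*)\le2e(W)|W|.$$

If $e(W)=0$, equality holds throughout. Then $\psi$ is sorted and $\varphi^*$ is optimal. Every inversion of $\varphi^*$ is an inversion of $\psi$, so $\psi=\varphi^*$. At a corner of $\varphi^*$ the slope increases strictly. Any irrational $\theta$ between the two slopes satisfies (1). □

### 3.2 The number of runs

We attach one irrational slope to each corner under consideration, and from now on "exposed" refers to that slope. The minimizers in (1) are then unique. Two distinct corners differ in both coordinates. If $(i,j)$ precedes $(i',j')$, and both are exposed in the same window with slopes $\theta$ and $\theta'$, then (1) gives
$$\theta<\frac{f(i')-f(i)}{i'-i}<\theta',\qquad \theta<\frac{g(j')-g(j)}{j'-j}<\theta'. \tag{3}$$

The next proposition is the key step. It says that a small excess allows only a few corners to lose their exposure when two windows are joined.

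**Proposition 3** *Let $W$ be the union of two consecutive windows $W_1,W_2$. The number of corners that lie in $W_1$ or $W_2$ and are exposed there, but are not exposed in $W$, is $O\big((\Phi(W)^{1/3}+1)\log n\big)$.*

*Proof* We count the corners exposed in $W_1$ for which the condition on $f$ fails in $W$. The other three cases follow by exchanging $f$ with $g$ and by rotating the picture through 180 degrees.

Keep every second one of these corners. Call the kept corners $(i_t,j_t)$, $t=1,\dots,N+1$, with slopes $\theta_t$. Put $p_t:=i_{t+1}-i_t$ and $q_t:=j_{t+1}-j_t$, so that $1\le p_t,q_t\le n$.

Apply (3) on both sides of the skipped corner between $t$ and $t+1$. It shows that $(\theta_t,\theta_{t+1})$ contains two distinct fractions, with denominators at most $p_t$ and $q_t$. Therefore
$$\theta_{t+1}-\theta_t\ge\frac1{p_tq_t}. \tag{4}$$

The condition on $f$ fails for the first corner. So at some column of $I_W$ beyond $I_{W_1}$, the graph of $f$ lies below the line of slope $\theta_1$ through $(i_1,f(i_1))$. By convexity,
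$$f_W(i)\le f(i_1)+\theta_1(i-i_1)\qquad\text{for } i\in I_{W_1},\ i\ge i_1 .$$
On the other hand, exposure in $W_1$ gives $f(i)\ge f(i_s)+\theta_s(i-i_s)$ for all $s$ and all $i\in I_{W_1}$. Hence, for $i_t\le i\le i_{t+1}$,
$$(f-f_W)(i)\ge\sum_{s<t}(\theta_s-\theta_1)p_s .$$
The path has $q_t$ vertical steps between the kept corners $t$ and $t+1$. Together with (4), this yields
$$\Phi(W)\ge\sum_{r<s<t\le N}\frac{p_s\,q_t}{p_r\,q_r}. \tag{5}$$

Let $\lambda:=\lceil\log n\rceil$ and $\mu:=\lfloor N/(\lambda+2)\rfloor$, and suppose $\mu\ge1$. Form $\lambda+2$ consecutive groups of $\mu$ indices each. Let $\xi_a,\eta_a\in[0,\lambda]$ be the averages of $\log p_t$ and $\log q_t$ over group $a$. By telescoping,
$$\sum_{a=1}^{\lambda}(\xi_{a+1}-\xi_a+\eta_{a+2}-\eta_a)\ge-3\lambda,$$
so one summand is at least $-3$. For this $a$, restrict (5) to $r,s,t$ in groups $a,a+1,a+2$ respectively. The inequality of arithmetic and geometric means gives $\Phi(W)\ge\mu^3/8$. Thus $N<(\lambda+2)(2\Phi(W)^{1/3}+1)$. □

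**Proposition 4** *If $S$ contains an end of every edge between $X$ and $Y$, then $X$ has*
$$O\big(\omega(S)^{2/3}\,n^{1/3}\log^2n\big)$$
*runs in $\psi$. The hidden constant is absolute.*

*Proof* Make each vertex of $S$ a window, and do the same for each maximal interval containing no vertex of $S$. These at most $2|S|+1$ windows partition the positions, and each has $e(W)=0$. At most $2|S|$ corners lie between two of them. By Proposition 2, every other corner is exposed in its window with an irrational slope, which we attach to it.

Take these windows, in order, as the leaves of a binary tree of depth $O(\log n)$. Each inner node is the union of its two children. A corner exposed in its leaf either loses its exposure at some inner node or is exposed in the root.

For each node $W$ we have $e(W)\le\sum_{v\in S\cap W}\deg v\le\omega(S\cap W)^2$. The nodes of one level are disjoint. By Proposition 2 and Hölder's inequality, their excesses satisfy
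$$\sum_W\Phi(W)^{1/3}\le2\sum_W\omega(S\cap W)^{2/3}|W|^{1/3}\le2\,\omega(S)^{2/3}n^{1/3}.$$
There are at most $2|S|$ inner nodes, and $|S|\le\omega(S)^{2/3}n^{1/3}$. So Proposition 3 bounds the corners that lose their exposure as claimed.

It remains to count the corners exposed in the root. Let $k:=e(X,Y)\le\omega(S)^2$ and $T:=(kn)^{1/3}$. The edges inside $X$ contribute a nonnegative amount to every $f(i)$, and zero to $f(|X|)$. Hence the convex envelope of $f$ takes values in $[-k,k]$.

The exposed corners give points $(i,f(i))$ on this envelope. By (3), the differences $(x,y)$ of consecutive points are integer vectors with distinct slopes. They satisfy $\sum x\le n$ and $\sum|y|\le4k$. At most $T$ of them have $x>n/T$, at most $4T$ have $|y|>k/T$, and at most one has $y=0$. The others number at most $2(n/T)(k/T)=2T$. So at most $7T+2$ corners are exposed in the root. □

### 3.3 Minimum cuts between two prefixes

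The rest of this section is needed only for Theorem 2. From here on, $\psi$ is any optimal arrangement.

**Proposition 5** *Let $s\le t$ and $\theta\in\mathbb R$, and let $X$ minimize $F(X):=\kappa(X)-\theta|X|$ subject to $P_s\subseteq X\subseteq P_t$. If $X$ contains exactly one of $v_u,v_{u+1}$, where $s\le u\le t$, then $P_u$ is also a minimizer. In particular, some prefix is a minimizer.*

*Proof* Move the vertices of $X\setminus P_s$ to the front of the interval $(s,t]$, keeping all other relative orders. The new prefixes are $P_u\cap X$ for $v_u\in X$, and $P_u\cup X$ for $v_u\notin X$. With all sums over $s<u\le t$, optimality gives
$$\sum_uF(P_u)\le\sum_{v_u\in X}F(P_u\cap X)+\sum_{v_u\notin X}F(P_u\cup X).$$
Add the submodular inequalities $F(P_u\cap X)+F(P_u\cup X)\le F(P_u)+F(X)$ to obtain
$$\sum_{v_u\in X}F(P_u\cup X)+\sum_{v_u\notin X}F(P_u\cap X)\le(t-s)F(X).$$
Since $X$ is a minimizer, every set on the left is one too, and all the submodular inequalities are tight.

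Suppose $s<u<t$ and $X$ separates $v_u$ from $v_{u+1}$. The terms for $u$ and $u+1$ are then $F(P_u\cup X)$ and $F(P_u\cap X)$, in some order. Tightness gives $F(P_u)=F(X)$. For $u=s<t$, the first term is $F(P_s)$. For $u=t>s$, the last term is $F(P_t)$. Finally, either $X$ separates some consecutive pair inside $(s,t]$ or $X\in\{P_s,P_t\}$. □

### 3.4 Graphs of bounded degree

**Proposition 6** *Let $G$ be $K_h$-minor-free with maximum degree $\Delta$. There is an integer $C=O(\sqrt\Delta)$, depending only on $h$ and $\Delta$, such that every optimal arrangement satisfies $|c(t)-c(u)|\le C\sqrt{|t-u|}$ for all $0\le t,u\le n$.*

*Proof* Let $J:=P_t\setminus P_s$ and $\ell:=t-s-1\ge1$. Apply Proposition 1 to $G[J]$, with the degrees in $G[J]$ plus one as costs. This orders $J$ so that all its internal cuts have size at most $\alpha\sqrt\ell$, where $\alpha=O(\sqrt\Delta)$. For $X\subseteq J$,
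$$\kappa(P_s\cup X)+\kappa(P_t\setminus X)=c(s)+c(t)+2e(X,J\setminus X).$$
Comparing $\psi$ with this order of $J$ and with its reverse gives
$$\frac1\ell\sum_{s<u<t}c(u)\le\frac{c(s)+c(t)}2+\alpha\sqrt\ell. \tag{6}$$
Note that (6) is unaffected by subtracting an affine function from $c$.

We claim that, if $\lambda$ is affine and $\lambda\ge c$ at $s$ and $t$, then
$$c(u)\le\lambda(u)+7\alpha\sqrt\ell\qquad(s<u<t). \tag{7}$$
We use induction on $\ell$, and may assume $c(u)-\lambda(u)>2\alpha\sqrt\ell$. Consider the maximal interval around $u$ in $(s,t)$ on which $c-\lambda>0$. By (6), the average of $c-\lambda$ on it is at most $\alpha\sqrt\ell$. So the maximal interval around $u$ on which $c-\lambda>2\alpha\sqrt\ell$ has fewer than $\ell/2$ points. Apply the induction hypothesis there with $\lambda+2\alpha\sqrt\ell$. Since $2+7/\sqrt2<7$, (7) follows.

Now fix $u$ and put $D(x):=c(u+x)-c(u)$. If $u+2x\le n$, then (7) gives $D(x)\le D(2x)/2+10\alpha\sqrt x$. Otherwise, apply (7) on $[u,n]$ with the constant function $\lambda=c(u)$. This is allowed because $c(n)=0$, and it gives $D(x)\le10\alpha\sqrt x$. Iterating yields $D(x)\le35\alpha\sqrt x$. The reverse arrangement gives the same bound for $c(u-x)-c(u)$. □

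Let $H:=\lfloor C\sqrt n\rfloor$, so that $c(t)\le H$ for all $t$. A set $L\subseteq P_t$ is a *left anchor* of $t$ if $\kappa(X)\ge c(t)$ whenever $L\subseteq X\subseteq P_t$. A set $R\subseteq V\setminus P_t$ is a *right anchor* of $t$ if $\kappa(X)\ge c(t)$ whenever $P_t\subseteq X\subseteq V\setminus R$. A *sample* is a random set built in $H$ independent rounds. Each round adds a uniformly random vertex with probability $1/2$, and otherwise does nothing.

**Proposition 7** *Under the assumptions of Proposition 6, a sample is a left anchor of a given $t$ with probability at least $60^{-H}$. The same holds for right anchors.*

*Proof* Let $X\subseteq P_t$ with $y:=|P_t\setminus X|>0$, and put $\theta:=C/(2\sqrt y)$. By Propositions 5 and 6,
$$\kappa(X)-\theta|X|\ge\min_{u\le t}\,(c(u)-\theta u)\ge c(t)-\theta t-\frac{C^2}{4\theta}.$$
This rearranges to
$$\kappa(X)\ge c(t)-C\sqrt y. \tag{8}$$

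Define the *deficit* of $L\subseteq P_t$ as $c(t)-\min\{\kappa(X):L\subseteq X\subseteq P_t\}$. The deficit of the empty set is at most $H$. Suppose the deficit is $d\ge1$, and let $X$ be the largest minimizer, which exists by submodularity. Adding to $L$ any vertex of $P_t\setminus X$ lowers the deficit. By (8), there are at least $d^2/C^2$ such vertices.

Number the rounds $d=H,\dots,1$. Call round $d$ successful if afterwards $L\subseteq P_t$ and the deficit is less than $d$. Given success so far, round $d$ succeeds with probability at least $d^2/(2C^2n)$: it suffices to add one of the vertices above, or to do nothing if the deficit is already less than $d$. As $H\ge C\sqrt n/2$, all rounds succeed with probability at least $(H!)^2/(2C^2n)^H\ge60^{-H}$. For right anchors, reverse $\psi$. □

## 4 The overall methods and their limits

### 4.1 Arbitrary degrees

**Theorem 1** *For every fixed $h$, MinLA on $K_h$-minor-free graphs can be solved deterministically in time $2^{O(n^{2/3}\log^3n)}$.*

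*Proof* Apply Proposition 1 with $\gamma(v):=\lceil\sqrt{\deg v}\,\rceil$. Since $\|\gamma\|^2\le8m=O(n)$, the numbering satisfies $\omega(\partial_j)=O(\sqrt n)$ for all $j$. The arrangement $\psi$ of Sect. 3.1 does not depend on $j$. By Proposition 4 with $S=\partial_j$, every $X_j$ has $O(n^{2/3}\log^2n)$ runs in this one optimal arrangement. Now apply Observation 1. □

### 4.2 Bounded degree

**Theorem 2** *For every fixed $h$, there is a randomized algorithm that, given a $K_h$-minor-free graph of maximum degree $\Delta$, runs in time $2^{O(\sqrt{\Delta n})}$ and returns an optimal arrangement with probability at least $1/2$.*

*Proof* Fix an optimal arrangement. Call $J=P_t\setminus P_s$, with $s<t$, a *block* if $c(u)>\max\{c(s),c(t)\}$ for all $s<u<t$. The set $V$ is a block, there are at most $n^2$ blocks, and each has $\kappa(J)\le2H$. We first generate a family containing all blocks, and then run a dynamic program on it.

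In one trial, draw four independent samples $L,L',R,R'$, and add one more random vertex to each of $L'$ and $R'$. Compute by minimum cuts the largest minimizer $X^+$ of $\kappa$ subject to $L\subseteq X\subseteq V\setminus R'$. Compute likewise the smallest minimizer $X^-$ subject to $L'\subseteq X\subseteq V\setminus R$. If both exist, record $X^-\setminus X^+$.

Fix a block $J=P_t\setminus P_s$. With probability at least $60^{-4H}n^{-2}$, the following all hold:

- $L$ is a left anchor of $s$, and $R$ is a right anchor of $t$;
- $L'$ is a left anchor of $s+1$ containing $v_{s+1}$;
- $R'$ is a right anchor of $t-1$ containing $v_t$.

In this event, submodularity and the choice of $L$ give $\kappa(X^+\cup P_s)\le\kappa(X^+)$. Hence $X^+\supseteq P_s$. The choice of $R'$ similarly gives $\kappa(X^+\cap P_{t-1})\le\kappa(X^+)$. So $X^+\cap P_{t-1}$ minimizes $\kappa$ between $P_s$ and $P_{t-1}$. The only prefix that does so is $P_s$, and Proposition 5 yields $X^+\cap P_{t-1}=P_s$. Since $v_t\in R'$, the set $X^+$ misses $J$. Symmetrically, $J\subseteq X^-\subseteq P_t$. Thus the trial records $J$. With probability at least $1/2$, $2^{O(H)}$ trials record all blocks. Assume that they do.

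Create a table entry for each nonempty recorded set $J$ with $\kappa(J)\le2H$ and each labelling of the edges leaving $J$ as *left* or *right*. There are $2^{O(H)}$ entries. For $X\subseteq J$, let $F(X)$ be $e(X,J\setminus X)$, plus the number of right edges at $X$, minus the number of left edges at $X$. The *value* of an order of $J$ is the sum of $F$ over its nonempty prefixes. For a block with its true labels, $F(X)=\kappa(P_s\cup X)-c(s)$.

Process the entries by increasing size; singletons are trivial. For each ordered pair $a\ne z$ in $J$, compute a maximal chain of minimizers of $F$ subject to $a\in X$ and $z\notin X$. This takes polynomial time [19]. The chain cuts $J$ into an ordered list of parts. Label the edges from each part to earlier parts as left, and those to later parts as right, keeping the old labels. If all parts have stored orders, concatenate these. Store the best order found.

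We show by induction that each block with its true labels receives an order no worse than that of $\psi$. Take $a=v_{s+1}$ and $z=v_t$. The positions $u\in(s,t)$ minimizing $c(u)$ cut $J$ into smaller blocks. By Proposition 5, no minimizer of $F$ splits one of these, while any two of them are separated by a prefix minimizer. The minimizers form a lattice, so the parts of every maximal chain are exactly these blocks. The one containing $a$ comes first.

The remaining parts may be ordered differently from $\psi$. However, for minimizers $X,X'$ the identity
$$F(X)+F(X')=F(X\cap X')+F(X\cup X')+2e(X\setminus X',X'\setminus X)$$
shows that there is no edge between $X\setminus X'$ and $X'\setminus X$. So parts joined by an edge keep their order, and all parts receive their true labels. The value of the concatenation is the sum of the values of the parts, plus the minimum of $F$ times the number of vertices outside the first part. The same formula holds for $\psi$, which completes the induction. The entry for $V$ is therefore optimal. □

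### 4.3 The exponent 2/3

A *fan* is a path together with one vertex adjacent to all its vertices. Subgraphs of fans are outerplanar, and hence $K_4$-minor-free. Our reduction makes paths choose a side of the centre, much as chains choose one of two machines in [7]. Even splitting is also used in [13], for Cutwidth and Imbalance. The reduction shows in particular NP-hardness for treewidth two (compare [8]), but what matters here is the size of the graph.

**Theorem 3** *Given a 3-CNF formula with $M$ clauses, one can construct in polynomial time a subgraph $G$ of a fan, with $O(M^{3/2})$ vertices, and a number $K$, such that $G$ has an arrangement of cost at most $K$ if and only if the formula is satisfiable.*

*Proof* We first pass to $q=O(M)$ sets $T_1,\dots,T_q$, each of size 2 or 4, and ask for a 2-colouring of their elements that splits every set evenly. We may assume that each clause has three distinct literals. Take one element $z$, whose colour means "false", and a set $\{x,\bar x\}$ for each variable. For each clause $l_1\vee l_2\vee l_3$, take four new elements $y,\bar y,w,w'$ and the sets
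$$\{y,\bar y\},\qquad\{l_1,l_2,y,w\},\qquad\{\bar y,l_3,z,w'\}.$$
These can be split evenly exactly when $l_1,l_2,l_3,z$ do not all have the same colour.

There are $\Theta(Q^2)$ reduced fractions in $(0,1)$ with denominator at most $Q$. So we can choose fractions $1>\rho_1>\dots>\rho_q>0$ with denominators $a_j=O(\sqrt q)$.

The graph has a centre $r$ and, for each element, a path $r=u_0,u_1,\dots,u_\ell$. This path has one *segment* of $a_j$ vertices for each $T_j$ containing the element, in order of increasing $j$. The vertices of that segment have *rate* $\rho(v):=\rho_j$. Let $s_i:=\rho(u_1)+\dots+\rho(u_i)$, which is an integer at the end of each segment. For $1\le i<\ell$, join $u_i$ to $r$ by a *spoke* if $\lfloor s_i\rfloor>\lfloor s_{i-1}\rfloor$. The result is a subgraph of a fan with $O(q^{3/2})$ vertices.

Given an arrangement, let $D(v):=|\psi(v)-\psi(r)|$. Give the path edge $\{u_i,u_{i+1}\}$ the multiplier $\tau_i:=1-(s_i-\lfloor s_i\rfloor)\in(0,1]$. Then
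$$|\psi(u_{i+1})-\psi(u_i)|\ge\tau_i\big(D(u_{i+1})-D(u_i)\big)+1-\tau_i. \tag{9}$$
Sum (9) along the path and add the lengths of the spokes. For $1\le i<\ell$, the coefficient of $D(u_i)$ is $\tau_{i-1}-\tau_i$, plus 1 if $u_i$ has a spoke. This equals $\rho(u_i)$. The coefficient of $D(u_\ell)$ is $\tau_{\ell-1}=\rho(u_\ell)$. Hence the cost is at least $K_0+\sum_v\rho(v)D(v)$, where $K_0$ is the sum of $1-\tau_i$ over all path edges.

Let $V_j$ be the union of the segments for $T_1,\dots,T_j$. It has an even number $2N_j$ of vertices. With $\rho_{q+1}:=0$, the star inequalities of [4, 5] give
$$\sum_v\rho(v)D(v)=\sum_j(\rho_j-\rho_{j+1})\sum_{v\in V_j}D(v)\ \ge\ \sum_j(\rho_j-\rho_{j+1})N_j(N_j+1). \tag{10}$$
Equality holds exactly when every $V_j$ occupies the $N_j$ positions nearest to $r$ on each side. Let $K$ be $K_0$ plus the right-hand side of (10).

Suppose the cost is at most $K$. Then (9) and (10) are tight. Since $\tau_i>0$, tightness in (9) puts each path entirely on one side of $r$. Tightness in (10) then puts half of the segments for each $T_j$ on each side. The sides define the required colouring.

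Conversely, given the colouring, put each segment on the side of its colour. Order the segments outwards by increasing $j$, and lay out each of them consecutively in the outward direction. Then (10) is tight. So is (9), because edges inside segments have length 1, and edges entering a segment point outwards and have multiplier 1. □

For $0<\varepsilon<2/3$, an algorithm with running time $2^{O(n^{2/3-\varepsilon})}$ on outerplanar graphs would therefore solve 3-SAT in time $2^{O(M^{1-3\varepsilon/2})}$. Ruling out such a running time for 3-SAT is a weaker assumption than the Exponential Time Hypothesis. We do not assume the latter, whose refutation has recently been announced (see [23]).

### 4.4 Concluding remarks

Proposition 4 is tight up to its logarithms when $\omega(S)$ has order $\sqrt n$, without any complexity assumption. In the construction of Theorem 3, take the $T_j$ to be disjoint pairs. Let $X$ consist of $r$ and the segments with odd $j$, and let $S=\{r\}$. Every optimal arrangement has cost $K$, so it gives $X$ at least $q/2=\Omega(n^{2/3})$ runs.

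The bound $K$ is a combination of the projected star inequalities of [4] and the trivial bound 1 on edge lengths. Thus the hard instances are precisely about deciding whether this linear programming bound is attained.

Our algorithms use exponential space and have large constants, and we make no claim about their practical performance. We have not proved a matching lower bound for Theorem 2. It also remains to derandomize that theorem within the same time bound, and to decide whether the logarithms in Theorem 1 can be removed.
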